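\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ego}{{\bf ego}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\far}{\mathrm{far}}

\title{The Cost of Knowing Early:\\ Worst Networks and Distance-Dependent Gossip Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Aldous's gossip game, $n$ agents pay to call one another at Poisson rates of their choosing, and the $j$th agent to learn an item earns $R(j/n)$, where $R$ is decreasing, integrable and vanishes only at $1$. We prove that on every connected network, with any calling costs, the average expenditure in a Nash equilibrium is asymptotically at most its value on the complete graph.

We then study the large $N\times N$ torus, where a call over distance $d$ has any nondecreasing cost $c(d)$ with $c(1)=1$, assuming that $R$ is $C^1$ on $[0,1]$ with $R'<0$ on $(0,1)$. Symmetric equilibria exist, and in each of them an agent spends $N^{o(1)}\max_d d/(N\sqrt{c(d)})$ per unit time. For $c(d)=d^\alpha$, which Aldous left open, this is $N^{-\min(\alpha,2)/2+o(1)}$. If $\alpha>2$, all calls have length $N^{o(1)}$. If $0<\alpha<2$, calls of length at least $d=N^\lambda$, $0<\lambda<1$, are made at rate $N^{-\alpha/2+o(1)}d^{-2-\alpha/2}$. The main tool is a bound on near ties in first passage percolation on finite abelian groups.
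\end{abstract}

\section{Introduction}

When news is valuable only to those who hear it before others, money spent on hearing it sooner redistributes the reward without increasing it. Aldous \cite{A} turned this observation into a game on a network and asked how much is spent in equilibrium. By arguments presented mostly as outlines, he found that a fixed fraction of the reward is wasted on the complete graph, and a vanishing fraction on the torus with several kinds of distance-dependent cost. He left open networks without symmetry, and the equilibrium strategy and cost for general distance-dependent costs, singling out $c(d)=d^\alpha$.

We give a sharp bound for all networks, and we determine the equilibrium cost on the torus, up to a subpolynomial factor, for all nondecreasing cost functions.

\subsection{The general framework}

There are $n$ agents. Items arrive at rate $1$, each at a uniformly chosen agent, its \emph{source}. A caller learns everything known to the agent she calls. The $j$th agent to learn an item has \emph{rank} $j$ and earns $R(j/n)$. An agent who never learns it has infinite rank and earns nothing. Throughout,
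\[
R(u)=\int_u^1 r(s)\,ds,\qquad r\ge0,\qquad R(u)>0\ \text{ for }u<1,\qquad \bar R=\int_0^1u\,r(u)\,du<\infty .
\]
Put $\Delta_k=R(k/n)-R((k+1)/n)$ for $1\le k<n$.

Each agent has a finite menu of \emph{call types}. A call of type $m$ costs $c_m>0$ and goes to another agent drawn from a distribution $p_m$. A \emph{strategy} assigns a Poisson rate $\phi_m\ge0$ to each type. Its \emph{cost} is $\sum_m c_m\phi_m$, and its payoff per unit time is
\[
\sum_k\Delta_k\,P(\rank\le k)-\sum_m c_m\phi_m .
\]
Equilibrium always means exact Nash equilibrium in these strategies, at finite $n$. By calling very slowly the agents could obtain an average payoff close to $\bar R$, so the equilibrium cost measures the waste.

\subsection{Methodology}

We do not try to solve for an equilibrium. The marginal value of a call is an explicit functional of the first passage percolation that carries an item. We bound this functional uniformly over the calling rates and insert the bounds into the first-order conditions. The difficult direction requires showing that agents do not receive an item in sharp bursts, whatever mixture of short and long calls they use. This is Theorem \ref{ties}.

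Write $L=\log n$. The notation $X\lesssim Y$ means $X\le CY$, and
\[
X\preceq Y\quad\text{means}\quad X\le \exp(CL^{2/3}\log L)\,Y .
\]
Here $C$ depends only on $R$, and on $\alpha$ when costs are powers. In particular it does not otherwise depend on the costs or on the equilibrium.

\subsection{Summary of results}

\subsubsection{Arbitrary networks}

{\bf Network communication model.} Menus are arbitrary and may differ between agents. The network is \emph{connected}: for every nonempty proper set $A$ of agents, someone outside $A$ has a type with $p_m(A)>0$.

\begin{theorem}\label{worst}
In every equilibrium on a connected network, symmetric or not, the average cost per agent is at most
\[
\sum_{k=1}^{n-1}\Delta_k\,\frac{n-k}{n}\log\frac{n-1}{n-k}.
\]
As $n\to\infty$ this tends to $-\int_0^1r(u)(1-u)\log(1-u)\,du<\bar R$. The cost of the symmetric equilibrium on the complete graph has the same limit.
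\end{theorem}

The limit is Aldous's complete graph formula. So that formula is the worst case over all networks and costs, and for fixed $R$ the average equilibrium payoff cannot tend to zero.

\subsubsection{The torus with general costs}

{\bf Network communication model.} The agents form $G=\mathbb Z_N^2$, so $n=N^2$, and $|x|$ is graph distance from $0$. A call of type $d$ has a uniform displacement in the sphere $S_d=\{|x|=d\}$, for each nonempty sphere with $d\ge1$. It costs $c(d)$, where
\[
1=c(1)\le c(2)\le\dots\le\infty .
\]
There is also a type ``far'', uniform on $S_\far=\{|x|\ge2\}$, with cost in $[1,\infty]$. Types of infinite cost are unavailable, and all costs may depend on $N$. Thus every torus model of \cite[Sections 3, 5, 6]{A} is included. Let $d_m$ be the length of type $m$, with $d_\far=N$, and put
\[
\kappa_m=\frac{d_m}{N\sqrt{c_m}},\qquad \kappa=\max_m\kappa_m\in[1/N,1].
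\]

\noindent{\bf Poisson strategy.} In a \emph{symmetric} equilibrium everyone uses the same rates $\theta_m$. Type $m$ is \emph{used} if $\theta_m>0$. Let $\Theta=\sum_m\theta_m$. Let $t_k$ be the receipt time of the agent of rank $k$. The \emph{window} consists of the ranks from $k_0=\lceil n/10\rceil$ to $k_1=\lceil9n/10\rceil$, and its width is $W=t_{k_1}-t_{k_0}$.

\begin{theorem}\label{torus}
Suppose $r$ is continuous on $[0,1]$ and positive on $(0,1)$, and $N\ge N_0(R)$. Then a symmetric equilibrium exists, and every symmetric equilibrium satisfies:
\begin{enumerate}
\item[(a)] $\kappa\lesssim\Theta\le\cost\preceq\kappa$;
\item[(b)] $\kappa^{-2}\preceq EW\lesssim\kappa^{-2}$;
\item[(c)] some used type has $\kappa\preceq\kappa_m$, and every used type has $c_m\preceq d_m^2$.
\end{enumerate}
\end{theorem}

With only neighbor calls, $\kappa=1/N$. With neighbor calls and far calls of cost $c_N$, $\kappa=\max(1/N,c_N^{-1/2})$. These are the orders predicted in \cite{A}.

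\subsubsection{Power law costs}

\begin{theorem}\label{power}
Let $r$ be as in Theorem \ref{torus}, let $c(d)=d^\alpha$ for a fixed $\alpha>0$, and allow no far type. Along any sequence of symmetric equilibria with $N\to\infty$,
\[
\cost=N^{-\min(\alpha,2)/2+o(1)},\qquad EW=N^{\min(\alpha,2)+o(1)} .
\]
If $\alpha>2$, the longest distance used is $N^{o(1)}$. If $\alpha<2$, it is $N^{1-o(1)}$, and for $d=N^{\lambda+o(1)}$ with $0<\lambda<1$,
\begin{equation}\label{profile}
\sum_{d'\ge d}\theta_{d'}=N^{-\alpha/2+o(1)}\,d^{-2-\alpha/2}.
\end{equation}
\end{theorem}

The tail in \eqref{profile} is that of pairwise rates proportional to $|x|^{-4-\alpha/2}$. As $\alpha$ runs over $(0,2)$, this exponent covers exactly the superlinear polynomial regime of long-range first passage percolation found by Chatterjee and Dey \cite{CDey}.

\subsubsection{Plan of paper}

Section \ref{s-net} proves Theorem \ref{worst}, and Section \ref{s-heur} explains the form of $\kappa$. Section \ref{s-fpp} concerns percolation only. Sections \ref{s-torus} and \ref{s-power} prove Theorems \ref{torus} and \ref{power}. Section \ref{s-lit} discusses earlier work and the origin of our tools.

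\subsection{Limitations and questions}

\begin{itemize}
\item Because of the factor hidden in $\preceq$, Theorem \ref{torus} does not give the exact asymptotics proposed in \cite{A}. Nor does it give Aldous's conclusion that the cost vanishes when $c(d)\to\infty$ arbitrarily slowly. How far can that factor be reduced?
\item Theorem \ref{worst} does not assert that an equilibrium exists on every network. On the torus we treat only symmetric equilibria and do not prove uniqueness.
\item At $\alpha=2$ we find the exponent of the cost but not the distribution of call lengths.
\end{itemize}

\section{Arbitrary networks}\label{s-net}

Fix an agent \ego. Condition on the source being someone else and run the process with \ego\ deleted. Write $E'$ for expectation, $A'_t$ for the informed set, and $t'_k\le\infty$ for the time at which it reaches size $k$. Then \ego\ has rank greater than $k$ exactly when none of her calls reaches an informed agent before $t'_k$. Hence
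\begin{equation}\label{rank}
P(\rank>k)=\frac{n-1}{n}\,E'e^{-H_k},\qquad H_k=\sum_m\phi_m\int_0^{t'_k}p_m(A'_t)\,dt ,
\end{equation}
with $0\cdot\infty=0$. In particular her reward is nondecreasing and concave in her own rates.

\begin{proof}[Proof of Theorem \ref{worst}]
In equilibrium every item reaches at least $n-1$ agents. Indeed, suppose the set $A$ reached from some source has $|A|\le n-2$. Some outsider can call into $A$. By doing so at an arbitrarily small rate she gains at least $R(1-1/n)/n>0$, which is a contradiction. Therefore
\begin{equation}\label{count}
\sum_iP(\text{agent $i$ has rank}>k)=n-k\qquad(1\le k<n).
\end{equation}

Let \ego\ multiply all her rates by $\lambda$. Her payoff is maximal at $\lambda=1$. Differentiating \eqref{rank} there gives
\[
\cost=\frac{n-1}{n}\sum_k\Delta_k\,E'\eta(e^{-H_k}),\qquad \eta(p)=-p\log p,\quad\eta(0)=0.
\]
Differentiation is justified because $He^{-\lambda H}$ is bounded for $\lambda$ near $1$. By \eqref{count}, the average of $E'e^{-H_k}$ over the choice of \ego\ is $(n-k)/(n-1)$. Jensen's inequality for the concave function $\eta$ gives the stated bound. The coefficient of $\Delta_k$ in that bound is at most $k/n$, so its limit follows by dominated convergence. The limit is below $\bar R$ because $\eta(1-u)<u$ on $(0,1)$.

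On the complete graph there is one type, uniform and of cost $1$. If the others use rate $\theta$ and \ego\ uses $\phi$, then
\[
P(\rank>k)=\frac{n-1}{n}\prod_{j=1}^{k-1}\frac{(n-1-j)\theta}{\phi+(n-1-j)\theta}.
\]
By concavity the first-order condition characterizes the symmetric equilibrium. For $n\ge3$ it gives
\[
\theta=\sum_k\Delta_k\frac{n-k}{n}\sum_{j=1}^{k-1}\frac1{n-j},
\]
which has the same limit.
\end{proof}

\section{An order of magnitude argument}\label{s-heur}

This section is heuristic and is not used in the proofs. It extends the balances of \cite[Section 6.1]{A} to a general distance.

Suppose the receipt times of \ego\ and of the agent she calls typically differ by $\delta$. A small extra rate $\varepsilon$ saves her time $\delta$ with chance $\varepsilon\delta$, so it is worth $\varepsilon\delta^2/W$. At distance $d$ we expect $\delta\gtrsim Wd/N$. Equilibrium then forces $W\lesssim c(d)N^2/d^2$ for every $d$, and the longest calls in use should make this tight. So $W\approx\kappa^{-2}$. For neighbors $\delta\approx1/\Theta$ and the cost is $1$, which gives $\Theta\approx W^{-1/2}\approx\kappa$.

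\section{First passage percolation on a finite abelian group}\label{s-fpp}

\subsection{Setup}

Let $G$ be an abelian group of order $n$. Let $\nu$ be a symmetric measure on $G\setminus\{0\}$, of total mass $\Theta$, whose support generates $G$. The edges $e=\{u,u+x\}$ carry independent exponential weights $w_e$ of rate $\nu(x)$, and $x$ is called the \emph{step} of $e$. Let $T(u,u')$ be the least weight of a path from $u$ to $u'$. Paths are self-avoiding, and geodesics are almost surely unique. Put
\[
T_y=T(0,y),\qquad A_t=\{y:T_y\le t\},\qquad v(t)=E|A_t|,\qquad \mu(x)=ET_x .
\]
Then $\mu$ is symmetric and subadditive, and $\mu(x)\ge1/\Theta$ for $x\ne0$. We write $\mu(e)$ for its value on the step of $e$. In this section we assume that $n$ is large and that
\begin{equation}\label{poly}
\Theta\max\mu\le n^3 .
\end{equation}
All constants are absolute. An event is \emph{very likely} if it fails with probability $O(n^{-p})$ for every fixed $p$.

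\begin{theorem}\label{ties}
Under \eqref{poly}, for every $\tau\ge1/\Theta$,
\[
E\,\#\{(y,z):|T_y-T_z|\le\tau\}\ \preceq\ n\tau\Gamma,\qquad\text{where }\ \Gamma=\sup_{s\ge\tau}\frac{v(s)}{s}.
\]
\end{theorem}

We use two standard inequalities for finitely many independent real variables.
\begin{itemize}
\item \emph{BK inequality} \cite[Theorem 6]{AGH}. The probability that several Borel events are certified by disjoint sets of coordinates is at most the product of their probabilities.
\item \emph{Talagrand's inequality} \cite[Theorem 4.1.1]{Tal}. Suppose that for each $\omega\in\mathcal A$ there is a nonnegative unit vector $a\in\ell^2$ with $\sum_ea_e1(\omega_e\ne\omega'_e)\ge s$ for all $\omega'\in\mathcal B$. Then $P(\mathcal A)P(\mathcal B)\le e^{-s^2/4}$.
\end{itemize}
For a symmetric set $I$ of steps, BK gives
\begin{equation}\label{bk}
E\,\#\{y\in A_t:\text{the geodesic to $y$ has a step in }I\}\le t\,v(t)^2\,\nu(I).
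\end{equation}
The process $A_t$ is Markov and monotone in its initial state, so $P(T_x>s+t)\le P(T_x>s)P(T_x>t)$. Consequently $ET_x^2\lesssim\mu(x)^2$, and for $x\neq 0$,
\begin{equation}\label{nbu}
P(T_x\le t)\le t/\mu(x),\qquad P(T_x>L^3\mu(x))\le2^{-\lfloor L^3/2\rfloor}.
\end{equation}

\subsection{Slow steps are rare}

\begin{lemma}\label{rare}
For every $t>0$, we have $t\,v(t)\,\nu\{\mu>L^4t\}\le1/100$.
\end{lemma}

\begin{proof}
For $U\subset G$ let $F_t(U)$ be the expected number of vertices within time $t$ of $U$. The ball of radius $t$ around $y$ has the law of $y-A_t$, so $F_t(U)=E|U+A_t|$. By the Markov property,
\begin{equation}\label{sumset}
v(s+t)=EF_t(A_s)=E|A_s+\tilde A_t|,
\end{equation}
where $\tilde A$ is an independent copy of $A$.

The martingale $F_{s-u}(A_u)$, $0\le u\le s$, runs from $v(s)$ to $|A_s|$, and its jumps lie in $[0,v(s)]$. Between jumps it decreases at a rate whose mean is $v'(s)$, by \eqref{sumset}. The expected sum of its jumps is therefore $sv'(s)$, and $\operatorname{var}|A_s|\le s\,v(s)v'(s)$.

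Call $s$ \emph{good} if $sv'(s)\le4Lv(s)$. For good $s$ we get $E|A_s|^2\le5Lv(s)^2$. Since $\int_0^\infty v'/v\le L$, at least half of every interval $[s_0,2s_0]$ is good.

Put $I=\{\mu>L^4t\}$ and suppose that $tv(t)\nu(I)>1/100$. Choose a good $s\in[t,2t]$. By the Paley--Zygmund inequality, $|A_s|\ge v(t)/2$ with probability at least $1/(20L)$. On that event, either two points of $A_s$ differ by an element of $I$, or the edges with steps in $I$ leave $A_s$ at total rate at least $1/(200t)$. Hence
\begin{equation}\label{pair}
P(\text{two points of $A_{3t}$ differ by an element of }I)\ge c/L
\end{equation}
for an absolute constant $c>0$.

Now take any good $s\le L^3t/40$ and any $x\in I$. Translation invariance, Cauchy--Schwarz and \eqref{nbu} give
\begin{align*}
E|A_s\cap(A_s+x)|&=\sum_uP\big(T(u,0)\le s,\ T(u,x)\le s\big)\\
&\le E\big[|A_s|;\,T_x\le2s\big]\le\frac{\sqrt{5L}\,v(s)}{\sqrt{20L}}=\frac{v(s)}2 .
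\end{align*}
Thus $E|A_s+\{0,x\}|\ge\frac32v(s)$. By \eqref{sumset} and \eqref{pair}, $v(s+3t)\ge(1+c/(2L))\,v(s)$. The interval $[L^3t/80,L^3t/40]$ contains at least $L^3/960$ good times spaced at least $3t$ apart. So $n\ge(1+c/(2L))^{L^3/960}$, which is false for large $n$.
\end{proof}

A \emph{gauge} is a symmetric function $\ell$ on the support of $\nu$, with values in $[1/\Theta,n^3/\Theta]$, such that $t\,v(t)\,\nu\{\ell>L^5t\}\le1/4$ for all $t>0$. By Lemma \ref{rare}, $\mu$ is a gauge.

\begin{lemma}\label{path}
Let $\ell$ be a gauge. Very likely, every path $\pi$, of weight $w(\pi)$, satisfies
\[
\sum_{e\in\pi}\ell(e)\le L^9\Big(w(\pi)+\max_{e\in\pi}\ell(e)\Big).
\]
\end{lemma}

\begin{proof}
Consider the $O(L)$ values $s=2^p/\Theta$ with $-1\le p\le\log_2n^3$. Put $t=s/L^5$ and $k=\lceil L^2\rceil$. Sum over the possible first $k$ steps with $\ell>s$ and apply BK. The chance that some path of weight at most $t$ has $k$ such steps is at most $n\,(t\,v(t)\,\nu\{\ell>s\})^k\le n4^{-k}$. So very likely there is no such path, for any of these $s$.

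Every path $\pi$ splits into at most $1+w(\pi)/t$ pieces of weight at most $t$, joined by single edges. It therefore has at most $k(1+L^5w(\pi)/s)$ steps with $\ell>s$. Multiply by $2s$ and sum over $s<\max_\pi\ell$.
\end{proof}

\subsection{Paths made of fast steps}

Fix $\tau\ge1/\Theta$, and put
\[
K=\lceil\exp(L^{1/3})\rceil,\qquad \tau_j=\tau K^j\quad(j\in\mathbb Z).
\]
Let $J=O(L^{2/3})$ be the least integer with $K^J\ge n^4$. Let $Q(x)$ be the least $q\ge0$ with $P(T_x>q)\le e^{-L^2}$. By \eqref{nbu}, $Q\le L^3\mu$.

\begin{lemma}\label{conc}
It is very likely that geodesics are unique and that both of the following hold. Call this event $\Omega$.
\begin{enumerate}
\item[(i)] $T(u,u+x)\le Q(x)$ for all $u,x$.
\item[(ii)] For $0\le j\le J$, every path of weight at most $(1-1/K)\tau_j$ whose steps all have $\mu\le\tau_{j-3}$ has a displacement $x$ with $Q(x)\le\tau_j$.
\end{enumerate}
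\end{lemma}

\begin{proof}
Part (i) is a union bound. For (ii), fix $j$ and $x$ with $Q(x)>\tau_j$. Let $\mathcal B$ be the event that $T_x>\tau_j$ and that $T(u,u+x')\le L^3\mu(x')$ for all $u,x'$. By \eqref{nbu}, $P(\mathcal B)\ge e^{-L^2}/2$. Let $\mathcal A$ be the event that some path $\pi$ from $0$ to $x$ has weight at most $(1-1/K)\tau_j$ and
\begin{equation}\label{squares}
\sum_{e\in\pi}\mu(e)^2\le L^9K^{-3}\tau_j^2 .
\end{equation}

Take $\omega\in\mathcal A$ with such a path, and $\omega'\in\mathcal B$. In $\omega'$, follow $\pi$ and replace each edge whose weight has changed by a geodesic between its ends. The resulting route has weight greater than $\tau_j$, so
\[
\sum_{e\in\pi}L^3\mu(e)\,1(\omega_e\ne\omega'_e)\ge\tau_j/K .
\]
Talagrand's inequality applies with $s=K^{1/2}L^{-15/2}\ge L^2$, and gives $P(\mathcal A)\le2e^{L^2-L^4/4}$. Take a union bound over $j$, $x$ and the starting point. Finally, by Lemma \ref{path}, very likely all the paths described in (ii) satisfy \eqref{squares}.
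\end{proof}

Let $B_j$ be the set of sums $x_1+\dots+x_p$ with $\sum_iQ(x_i)\le\tau_j$. It is deterministic and symmetric, and contains $0$. Its $K$-fold sumset $KB_j$ lies in $B_{j+1}$. On $\Omega$ we have $T(u,u+x)\le\tau_j$ for all $u$ and all $x\in B_j$. In particular
\begin{equation}\label{ball}
|B_j|\le2v(\tau_j).
\end{equation}

The next lemma says that the outer layer of an iterated sumset is thin.

\begin{lemma}\label{layer}
Let $U,B\subset G$ with $0\in B$, and put $H_i=(U+iB)\setminus(U+(i-1)B)$ for $i\ge1$. Then $|H_i|\le(\log_2n)^2\,|U+iB|/i$.
\end{lemma}

\begin{proof}
A pair $(u,a)\in U\times\mathbb Z_{\ge0}^B$ represents $u+\sum_ba_bb$. Order the pairs first by degree $\sum_ba_b$, then by a fixed order on $u$, then lexicographically in $a$. Call a pair \emph{standard} if it is the first to represent its element. The set $H_i$ corresponds to the standard pairs of degree $i$.

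The order is preserved by adding a common vector to $a$. So if $(u,a)$ is standard, then so is $(u,a')$ for every $a'\le a$. These pairs represent distinct elements, so $a$ has at most $\lambda=\log_2n$ nonzero coordinates.

In degree $i$, some coordinate is therefore at least $i/\lambda$. For an integer $0\le p<i/\lambda$, subtract $p$ from a largest coordinate. The result is standard of degree $i-p$ and has the same support, so this map is at most $\lambda$-to-one. Thus $|H_i|\le\lambda|H_{i-p}|$. Sum over $p$.
\end{proof}

Call a vertex $u$ \emph{$j$-clean} if the geodesic from $0$ to $u$ has a final segment of weight at least $\tau_{j+1}/4$ whose steps all have $\mu\le\tau_{j-3}$.

\begin{lemma}\label{thin}
On $\Omega$, let $0\le j\le J$ and $t\in\mathbb R$, and let $Y$ be any set of $j$-clean vertices $u$ with $|T_u-t|\le3\tau_j$. Then $|Y+B_j|\le(L^3/K)\,|Y+B_{j+1}|$.
\end{lemma}

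\begin{proof}
Choose time units so that $\tau_j=1$, and put $k=\lfloor K/4\rfloor$. By Lemma \ref{conc}(i), a geodesic edge with $\mu\le K^{-3}$ has weight at most $1/K$. Going backwards from $u\in Y$, we can therefore cut from its clean segment $k$ consecutive pieces with weights in $[1-2/K,1-1/K]$. Let $u^-$ be the vertex reached. Lemma \ref{conc}(ii) gives $u-u^-\in kB_j$, and we have $T_{u^-}\le t-k+4$.

Put $U=\{u^-:u\in Y\}$. Every $y\in Y+B_j$ lies in $U+(k+1)B_j$ and has $T_y\ge t-4$. On the other hand, $y\in U+iB_j$ implies $T_y\le t-k+4+i$. So $Y+B_j$ is covered by the ten layers $H_{k-8},\dots,H_{k+1}$ of Lemma \ref{layer}. That lemma finishes the proof, since
\[
U+(k+1)B_j\subset Y+(2k+1)B_j\subset Y+B_{j+1}.\qedhere
\]
\end{proof}

\subsection{Counting near ties}

Lemma \ref{thin} handles geodesics that end with fast steps. For the others we vary the weight of one slow step.

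\begin{proof}[Proof of Theorem \ref{ties}]
Put $M=\exp(L^{2/3})$. Call $j\in\{0,\dots,J\}$ \emph{regular} if $v(\tau_{j+1})\le Mv(\tau_{j-4})$. The product of all the ratios $v(\tau_{j+1})/v(\tau_{j-4})$ is at most $n^5$, so at most $5L^{1/3}$ indices are irregular. For regular $j$, Lemma \ref{rare} and \eqref{ball} give
\begin{equation}\label{reg}
\nu\{\mu>\tau_{j-3}\}\,|B_{j+1}|\le M/\tau_{j-4}.
\end{equation}

Fix $z$, and call $y$ a \emph{near tie} if $|T_y-T_z|\le\tau$. It suffices to show that the expected number of near ties is $\preceq\tau\Gamma$. Since $\tau\Gamma\ge1$, those occurring outside $\Omega$ can be ignored.

\medskip\noindent\emph{Step 1: clean vertices.}
For $1\le h<J$ and $-1\le i<h$, let $Y_{h,i}$ be the set of $u$ such that
\begin{itemize}
\item $T(u,z)\le3\tau_{h+1}$, and
\item for every regular $j$ with $i<j<h$, the vertex $u$ is $j$-clean and $|T_u-T_z|\le3\tau_j$.
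\end{itemize}
On $\Omega$, apply Lemma \ref{thin} at these regular $j$, and the inclusion $B_j\subset B_{j+1}$ at the irregular ones. This gives
\[
|Y_{h,i}|\le L^{3J}K^{5L^{1/3}}K^{-(h-i-1)}\,|Y_{h,i}+B_h| .
\]
The last set lies within time $4\tau_{h+1}$ of $z$, and $v(4\tau_{h+1})\le4K^{h+1}\tau\Gamma$. Hence
\begin{equation}\label{Y}
E|Y_{h,i}|\preceq K^i\tau\Gamma .
\end{equation}

\noindent\emph{Step 2: classifying near ties.}
Work on $\Omega$. The \emph{branch} of a near tie $y$ is the part of its geodesic from $0$ that is not shared with the geodesic to $z$. Let $\beta$ be its weight. Every vertex of the branch is joined to $z$, through the branch point, by a path of weight at most $2\beta+\tau$. So near ties with $\beta\le\tau_1$ contribute at most $v(3\tau_1)\preceq\tau\Gamma$. For every other near tie, $\tau_h<\beta\le\tau_{h+1}$ for some $1\le h<J$, by \eqref{poly}.

For regular $j<h$, call an edge $(u,u')$ of the geodesic to $y$, directed towards $y$, a \emph{$j$-jump} if
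\[
\mu(u'-u)>\tau_{j-3}\quad\text{and}\quad T(u',y)<\tau_{j+1}/2 .
\]
Such an edge lies in the branch. If there are no jumps, then $y\in Y_{h,-1}$, and \eqref{Y} bounds the contribution.

Otherwise let $i$ be the largest index for which there is a jump, and let $e=(u,u')$ be the last $i$-jump. By Lemma \ref{conc}(ii), $y-u'\in B_{i+1}$. Consider a regular $j$ with $i<j<h$. There is no $j$-jump, so $\mu(e)\le\tau_{j-3}$ and
\[
T(u,y)\le L^3\tau_{j-3}+\tau_{i+1}/2\le\tau_j .
\]
For the same reason, the geodesic to $y$ ends with a segment of weight at least $\tau_{j+1}/2$ whose steps have $\mu\le\tau_{j-3}$. Removing the part after $u$ shows that $u$ is $j$-clean. Hence $u\in Y_{h,i}$.

The geodesics to $u$ and $z$, and the path from $u$ to $z$ through the branch point, all avoid $e$. Therefore \emph{$u$ remains in $Y_{h,i}$ when $w_e$ is increased}.

\medskip\noindent\emph{Step 3: varying one weight.}
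Fix $h,i,e=(u,u')$ and $y$. Let $\mathcal E$ be the event that $\Omega$ holds and that $y$ is a near tie with these data. Condition on all weights except $w_e$, and let $T^*$ be passage time with $e$ deleted. On $\mathcal E$,
\[
T_y=T^*(0,u)+w_e+T^*(u',y),\qquad T_z=T^*(0,z).
\]
So the values of $w_e$ for which $\mathcal E$ holds, if there are any, lie in $[a,a+2\tau]$, where $a$ is their infimum. For an exponential variable,
\[
P(a\le w_e\le a+2\tau)\le2\tau\,\nu(u'-u)\,P(w_e>a).
\]
By Step 2, $w_e>a$ implies $u\in Y_{h,i}$. Removing the conditioning gives
\[
P(\mathcal E)\le2\tau\,\nu(u'-u)\,P(u\in Y_{h,i}).
\]
Sum over $u$, over $u'$ with $\mu(u'-u)>\tau_{i-3}$, and over $y\in u'+B_{i+1}$. By \eqref{reg} and \eqref{Y}, the total is at most $2MK^{4-i}E|Y_{h,i}|\preceq\tau\Gamma$. There are at most $J^2$ pairs $(h,i)$, so the proof is complete.
\end{proof}

\section{The $N\times N$ torus with general costs}\label{s-torus}

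Under a common strategy $\theta$, an item spreads as the percolation of Section \ref{s-fpp} with
\[
\nu(x)=\sum_m\theta_m\,1(x\in S_m)/|S_m| .
\]
Our assumptions on $r$ give $0<\Delta_k\lesssim1/n$ for all $k$, and $\Delta_k\gtrsim1/n$ for $k_0\le k\le0.96n$.

\subsection{Marginal values and existence}

In a symmetric equilibrium the support of $\nu$ generates $G$, because every item reaches at least $n-1$ agents. Consider any $\nu$ with generating support. A connected finite transitive graph has no cut vertex, so the times $t'_k$ in \eqref{rank} have finite means. The payoff is then differentiable in \ego's rates, and jointly continuous in her rates and the common strategy.

On the event that \ego\ has rank greater than $k$, the processes with and without her agree up to $t_k$. Differentiate \eqref{rank} at $\phi=\theta$ and translate the source to $0$. The marginal reward from type $m$ is then the average $b_m$ over $x\in S_m$ of
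\begin{equation}\label{b}
b(x)=\frac1n\,E\sum_{y,z}\Delta_{\rank(z)}\,(T_z-T_{y+x})_+\,1(T_z<T_y).
\end{equation}
So in equilibrium
\begin{equation}\label{foc}
b_m\le c_m,\ \text{ with equality for used types},\qquad \cost=\sum_x\nu(x)b(x).
\end{equation}
Also $\Theta\le\cost\le R(0)$, since making no calls gives a nonnegative payoff.

For existence, fix $0<\varepsilon<1$. Restrict all rates to $[0,R(0)+1]$ and require $\theta_1\ge\varepsilon$. Concavity, continuity and Kakutani's theorem give a symmetric equilibrium of this restricted game. The upper constraints are not active, since meeting one gives payoff at most $-1$. Hence $b_1\le1$.

For $2\le k<n$, the first $k-1$ informed vertices have at least two grid neighbors outside their set, and one of those has rank greater than $k$. So \eqref{b} gives
\[
b_1\ge\frac1{4n}\sum_{k=2}^{n-1}\Delta_k\,E(t_k-t_{k-1}).
\]
Thus $Et_{n-1}$ stays bounded as $\varepsilon\to0$, and any limit point of the strategies has generating support. By continuity it is an equilibrium of the unrestricted game.

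From now on $\theta$ is an arbitrary symmetric equilibrium.

\subsection{The geometry of a call type}

For even $N$, the sphere $S_N$ is the single point $(N/2,N/2)$. We call that type \emph{antipodal}. Let $\Theta'>0$ be the total rate of the other types.

\begin{lemma}\label{sphere}
Let $f\ge0$ be symmetric and subadditive on $G$ with $f(0)=0$, and put $f_m=\max_{S_m}f$.
\begin{enumerate}
\item[(i)] At least a fraction $1/20$ of the points of $S_m$ have $f\ge f_m/3$.
\item[(ii)] If $m$ is not antipodal, then $f(1,\pm1)\le2f_m$.
\item[(iii)] If $d\le N/2$ and $j\ge0$, then $f(j,\pm j)\le2\lceil j/d\rceil f_d$.
\item[(iv)] If $m$ is far or $d_m\le N/2$, then $\max_Gf\le8(N/d_m)f_m+f_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Any subset of $G$ with more than $n/2$ points has difference set $G$. This proves all the assertions about the far type.

The sphere $S_d$ is the union of the four images, under sign changes, of the arithmetic progression $\{(j,d-j):0\le j,\,d-j\le N/2\}$. Let $l$ be its length. Call a point bad if $f\ge f_m/3$, and suppose (i) fails. Then each progression has fewer than $l/5$ bad points. Each of its points $x$ is fewer than $l/5$ places from a good point $x_1$. More than $4l/5$ pairs in the progression have difference $x-x_1$, and fewer than $2l/5$ of these contain a bad point. So $x=x_1+x_2-x_3$ with three good points. This gives $f(x)<f_m$ throughout $S_d$, a contradiction.

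For (ii), take consecutive points of a progression if $l\ge2$. If $l=1$ and the type is not antipodal, then $N$ is odd, and opposite points of $S_{N-1}$ differ by $\pm(1,1)$ or $\pm(1,-1)$.

For (iii), note that $(j,\pm j)\in S_d-S_d$ when $0\le j\le d$. For (iv), write any point as $(i,i)+(j,-j)$ with $0\le i,j<N$, plus $(1,0)$ if necessary.
\end{proof}

\subsection{The lower bound on the cost}

\begin{lemma}\label{window}
$EW\lesssim\kappa^{-2}$.
\end{lemma}

\begin{proof}
Let $m$ be an available type that is far or has $d_m\le N/2$. Put $h=\lceil nd_m/(4000N)\rceil$. For $k_0<k\le k_1+h$, let $A$ consist of the first $k$ informed vertices, and put
\[
f(x)=\#\{y\notin A:y+x\in A\}.
\]
This function is symmetric and subadditive, and its average over $G$ is $k(n-k)/n\ge n/30$. By Lemma \ref{sphere}(iv), $\max(f_m,f_1)\ge6h$. By Lemma \ref{sphere}(i), $f(x)\ge2h$ on a fraction $1/20$ of either $S_m$ or $S_1$.

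For such $x$, at least $h$ vertices $y\notin A$ have $T_{y+x}\le t_{k-h}$. Therefore \eqref{b} gives
\[
2c_m\ge b_m+b_1\ge\frac h{20n}\sum_{k=k_0+1}^{k_1+h}\Delta_k\,E(t_k-t_{k-h})\gtrsim\frac{h^2}{n^2}\,EW .
\]
So $EW\lesssim\kappa_m^{-2}$. Since $c(d)$ is nondecreasing, one of the types considered has $\kappa_m\ge\kappa/4$.
\end{proof}

\begin{lemma}\label{pairs}
Let $Z$ be a random set of vertices with ranks in the window, with $E|Z|\ge n/25$. For $\tau\ge1/\kappa$, the expected number of pairs $y,z\in Z$ with $0<T_y-T_z\le\tau$ is $\gtrsim n^2\min(1,\tau\kappa^2)$.
\end{lemma}

\begin{proof}
By Lemma \ref{window}, with probability bounded below we have both $|Z|\ge n/50$ and $W\lesssim\kappa^{-2}$. Then $[t_{k_0},t_{k_1}]$ is covered by $p\lesssim1+\kappa^{-2}/\tau\lesssim N$ intervals of length $\tau$. By Cauchy--Schwarz there are at least $\frac12(|Z|^2/p-|Z|)\gtrsim n^2/p$ pairs in a common interval.
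\end{proof}

\begin{lemma}\label{lower}
We have $\Theta'\gtrsim\kappa$, $\ \max\mu\lesssim n/\kappa$, and $v(t)\gtrsim\min(n,\kappa t)$ for all $t>0$.
\end{lemma}

\begin{proof}
Let $a=(N/2,N/2)$ for even $N$, and $a=0$ for odd $N$. Put $\hat T_y=\min(T_y,T_{y+a})$, $e_1=(1,0)$ and $\tau=1/(100\Theta')$. Call $y$ \emph{late} if $T_y>T_{y+e_1}+2\tau$.

For uniform $y$, reflection symmetry gives $P(\hat T_y>\hat T_{y+e_1})=1/2$. While $y$ and $y+a$ are both uninformed, the item reaches them at total rate at most $2\Theta'$. So $\hat T_y>\hat T_{y+e_1}+2\tau$ with probability at least $e^{-0.04}/2$, and in that case $y$ or $y+a$ is late. The expected number of late vertices thus exceeds $0.24n$. At most $n/5$ vertices lie outside the window, so the set $Z$ of late vertices in the window has $E|Z|\ge n/25$.

Suppose $\tau\ge1/\kappa$. Each pair counted in Lemma \ref{pairs} contributes $\gtrsim\tau/n^2$ to $b(e_1)$. Hence
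\[
4\ge b(e_1)\gtrsim\min(\tau,\tau^2\kappa^2).
\]
Since $\kappa\le1$, in every case $\tau\lesssim1/\kappa$. This proves the first claim.

A nonempty set $A$ with $|A|\le n/4$ is not invariant under both $(1,1)$ and $(1,-1)$. Apply Lemma \ref{sphere}(i),(ii) to the integer-valued function $f$ from the proof of Lemma \ref{window}. It follows that the percolation leaves the state $A$ at rate $\sum_x\nu(x)f(x)\ge\Theta'/20$. So $Et_k\lesssim k/\kappa$ for $k\le n/4$, and Markov's inequality gives the bound on $v$. Any two balls with $k_1>n/2$ vertices intersect, so
\[
\max\mu\le2Et_{k_1}\lesssim n/\kappa+\kappa^{-2}\lesssim n/\kappa .\qedhere
\]
\end{proof}

In particular \eqref{poly} holds, and Section \ref{s-fpp} applies.

\subsection{The speed of the percolation}

Put $\mu_m=\max_{S_m}\mu$. Lemmas \ref{rare} and \ref{sphere}(i) give
\begin{equation}\label{types}
t\,v(t)\sum_{m:\,\mu_m>L^5t}\theta_m\le\frac15\qquad(t>0).
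\end{equation}
So $\ell(x)=\min\{\mu_m:m\text{ used},\ x\in S_m\}$ is a gauge, and $\ell\ge\mu$. Taking $t=1/\Theta'$ in \eqref{types} shows that some used type that is not antipodal has $\mu_m\le L^5/\Theta'$. Hence
\begin{equation}\label{diag}
\mu(1,\pm1)\preceq1/\kappa .
\end{equation}

Define, with $\max\emptyset=0$,
\[
\sigma(t)=\max\{d_m/\mu_m:m\text{ used},\ \mu_m\le t\},\qquad \rho(t)=t\sigma(t),\qquad \sigma=\sigma(\infty).
\]
A step with $\ell(x)\le t$ has $|x|\le\sigma(t)\ell(x)$. By \eqref{types}, $\rho(L^5t)\ge1$ for $t\ge1/\Theta$. In particular $\sigma\ge\Theta/L^5$.

Let $t\ge1/\Theta$. By \eqref{bk}, vertices whose geodesic has a step with $\ell>L^5t$ contribute at most $v(t)/4$ to $v(t)$. By Lemma \ref{path}, very likely all other vertices of $A_t$ have $|y|\le2L^9\rho(L^5t)$. Therefore
\begin{equation}\label{vol}
v(t)\lesssim L^{18}\rho(L^5t)^2 .
\end{equation}
It follows that $v(t)\le\sqrt{nv(t)}\preceq N\sigma t$. Theorem \ref{ties} now gives
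\begin{equation}\label{tie2}
E\,\#\{(y,z):|T_y-T_z|\le\tau\}\preceq n^2\tau\sigma/N\qquad(\tau\ge1/\Theta).
\end{equation}

\subsection{Analysis of the rank-based reward game}

We claim that for all $x,x'\in G$,
\begin{equation}\label{bb}
b(x+x')\preceq b(x)+\mu(x')^2\sigma/N .
\end{equation}
Assume $x'\ne0$ and put $\tau=L^3\mu(x')$. Very likely $|T_{y+x+x'}-T_{y+x}|\le\tau$ for all $y$, and then
\[
(T_z-T_{y+x+x'})_+\le2(T_z-T_{y+x})_++2\tau\,1(|T_z-T_{y+x}|\le\tau).
\]
Insert this into \eqref{b} and use \eqref{tie2}. On the exceptional event, bound the left side by $(T_z-T_{y+x})_++T(y+x,y+x+x')$. By Cauchy--Schwarz the extra contribution is $O(n^{-10}\mu(x'))$, which is negligible because $\mu(x')\sigma\ge L^{-5}$. This proves \eqref{bb}. Since $b(0)=0$, it includes the bound $b(x)\preceq\mu(x)^2\sigma/N$.

\begin{proof}[Proof of Theorem \ref{torus}]
Existence has been proved. Let $m^*$ be a used type attaining $\sigma$. By \eqref{foc} and \eqref{bb},
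\[
c_{m^*}=b_{m^*}\preceq\mu_{m^*}^2\,\sigma/N=d_{m^*}^2/(N\sigma).
\]
Equivalently,
\begin{equation}\label{sigma}
\sigma/N\preceq\kappa_{m^*}^2\le\kappa^2 .
\end{equation}

For $s\le\max\mu$, Lemmas \ref{rare} and \ref{lower} give $\nu\{\mu>s\}\lesssim L^8/(\kappa s^2)$. Summing over $O(L)$ dyadic values of $s$ yields $\sum_x\nu(x)\mu(x)^2\preceq1/\kappa$. Therefore
\[
\kappa\lesssim\Theta\le\cost=\sum_x\nu(x)b(x)\preceq\frac{\sigma}{N\kappa}\preceq\frac{\kappa_{m^*}^2}{\kappa}\le\kappa .
\]
This proves (a) and the first part of (c).

Any $x$ with $|x|\le d$ can be written as $x_0+x'$, where $x_0\in\{0,(1,0)\}$ and $x'$ is a sum of at most $d+1$ diagonal steps. We have $b(x_0)\le4$. So \eqref{diag}, \eqref{bb} and \eqref{sigma} give $b(x)\preceq d^2$. With \eqref{foc} this proves the rest of (c).

The upper bound in (b) is Lemma \ref{window}. For the lower bound, the percolation jumps at rate at most $n\Theta$, so $\tau=2EW$ is at least $1/\Theta$. With probability at least $1/2$, all vertices in the window have receipt times within $\tau$ of each other. Thus \eqref{tie2} and \eqref{sigma} give $1\preceq\kappa^2EW$.
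\end{proof}

We record one more consequence of \eqref{foc}, \eqref{bb} and \eqref{sigma}:
\begin{equation}\label{used}
c_m\preceq\kappa^2\mu_m^2\qquad\text{for every used type }m.
\end{equation}

\section{The $N\times N$ torus with power law costs}\label{s-power}

For $c(d)=d^\alpha$, the quantity $\kappa$ has order $N^{-\min(\alpha,2)/2}$. All of Theorem \ref{power} except \eqref{profile} therefore follows from Theorem \ref{torus}. Fix $0<\alpha<2$. We first find the growth of the percolation and then read off the rates.

\subsection{Growth of the percolation}

Call a sequence $t=t_N$ \emph{intermediate} if $\kappa t=N^{\gamma+o(1)}$ for some $0<\gamma<\alpha/2$. This property survives multiplication by powers of $L$.

\begin{lemma}\label{growth}
For intermediate $t$, we have $v(t)=N^{o(1)}(\kappa t)^{4/\alpha}$.
\end{lemma}

\begin{proof}
By \eqref{used}, every used distance satisfies $d\preceq(\kappa\mu_d)^{2/\alpha}$. Hence
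\begin{equation}\label{rho-up}
1\le\rho(t)\preceq(\kappa t)^{2/\alpha}.
\end{equation}
So $\rho(t)=o(N)$, and $v(t)=o(n)$ by \eqref{vol}.

A distance attaining $\sigma(t)$ is at most $\rho(t)$. Apply Lemma \ref{sphere}(iii) with this distance to the points $(i,i)+(j,-j)$, $0\le i,j\le\rho(t)$. We obtain
\begin{equation}\label{box}
\#\{x:|x|\le2\rho(t),\ \mu(x)\le8t\}\ge\rho(t)^2,\qquad\text{and so}\qquad v(16t)\ge\rho(t)^2/2 .
\end{equation}
In view of \eqref{vol}, \eqref{rho-up} and \eqref{box}, it remains to prove $\rho(t)\ge N^{-o(1)}(\kappa t)^{2/\alpha}$. The idea is that slower growth would make calls over distances near $\rho(t)$ worth more than they cost.

Put $t'=L^{25}t$. Call $y$ \emph{bad} if its geodesic has an edge $(u,u')$ with $\ell(u'-u)>t'$ and $T(u',y)\le t$. Very likely every geodesic edge has $w_e\le L^3\ell(e)$. Sum over dyadic $s\ge t'$ and use BK to get
\[
P(y\text{ is bad})\le o(1)+\sum_s2L^3s\,v(t)\,\nu\{\ell>s\}\le o(1)+O\Big(\frac{L^9v(t)}{v(L^{20}t)}\Big).
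\]
Since $\rho(t)/t$ is nondecreasing, \eqref{vol} and \eqref{box} bound the last term by $O(L^{-3})$.

So the expected number of vertices that are bad or have $T_y\le t$ is $o(n)$. For any other $y$, let $y^-$ be the last vertex on its geodesic with $T(y^-,y)\ge t$. The segment from $y^-$ to $y$ has only steps with $\ell\le t'$. Very likely its weight is at most $t+L^3t'$, and then Lemma \ref{path} gives $|y-y^-|\le L^{13}\rho(t')$. Apply \eqref{box} at time $t/L^4$ around $y^-$, and use \eqref{nbu}. Very likely each such $y$ then has at least $\rho(t/L^4)^2$ displacements $x$ with
\[
|x|\le D:=L^{14}\rho(t')\qquad\text{and}\qquad T_{y+x}\le T_y-t/2 .
\]

Let $Z$ be the set of vertices in the window that have this property, and apply Lemma \ref{pairs} with $\tau=t/4$. Here $1/\kappa\le\tau\le\kappa^{-2}$. Each pair contributes $\gtrsim t\rho(t/L^4)^2/n^2$ to $\sum_{|x|\le D}b(x)$. By \eqref{foc},
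\[
(\kappa t)^2\rho(t/L^4)^2\lesssim\sum_{d\le D}|S_d|\,d^\alpha\lesssim\big(L^{14}\rho(L^{25}t)\big)^{2+\alpha}.
\]

Suppose $\rho(t)\ge N^{-o(1)}(\kappa t)^\beta$ for all intermediate $t$. The last display shows that the same holds with $\beta$ replaced by $(2+2\beta)/(2+\alpha)$. We may start at $\beta=0$, and the iterates converge to $2/\alpha$.
\end{proof}

\subsection{The equilibrium rates}

\begin{proof}[Proof of \eqref{profile}]
Put $\Theta_{\ge d}=\sum_{d'\ge d}\theta_{d'}$. By \eqref{used} there is an intermediate $t$, with $\kappa t=N^{o(1)}d^{\alpha/2}$, such that $\mu_{d'}>L^5t$ for all used $d'\ge d$. By \eqref{types} and Lemma \ref{growth},
\[
\Theta_{\ge d}\le\frac1{t\,v(t)}=N^{o(1)}\kappa\,d^{-2-\alpha/2}.
\]

For the reverse inequality take $\kappa t=N^\varepsilon d^{\alpha/2}$, where $\varepsilon>0$ is small enough for $t$ to be intermediate. By \eqref{used}, every step with $|x|<d$ has $|x|\preceq\kappa d^{1-\alpha/2}\ell(x)$. Consider the vertices of $A_t$ whose geodesics have only steps with $|x|<d$ and $\ell\le L^5t$. By Lemma \ref{path}, very likely they all lie within distance $N^{\varepsilon+o(1)}d$ of $0$. Their expected number is $o(v(t))$, because $v(t)=N^{4\varepsilon/\alpha+o(1)}d^2$ and $\alpha<2$.

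Applying \eqref{bk} to the remaining vertices of $A_t$ gives
\[
1\le o(1)+\tfrac14+t\,v(t)\,\Theta_{\ge d}.
\]
So $\Theta_{\ge d}\ge N^{-\varepsilon(1+4/\alpha)-o(1)}\kappa\,d^{-2-\alpha/2}$. Let $\varepsilon\to0$.
\end{proof}

\section{Related literature}\label{s-lit}

The game, its complete graph solution and the emphasis on window width are due to Aldous \cite{A}. We know of no later work on its equilibria. The later papers we know study the spreading process at prescribed rates. Chatterjee and Durrett \cite{CDur}, Barbour and Reinert \cite{BRe}, and Barbour and R\"ollin \cite{BRo} treat continuum versions of the process with short and long range calls. Chatterjee and Dey \cite{CDey} treat power law rates, and Dey and Kim \cite{DK} treat symmetric kernels in the mean-field regime. In the game the rates are unknown, so we needed estimates uniform over kernels. Damron, Hanson and Lam \cite{DHL} bound the boundary of the nearest-neighbor percolation ball, a problem related to Theorem \ref{ties}.

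Several ingredients of Section \ref{s-fpp} adapt known ideas.
\begin{itemize}
\item The martingale in Lemma \ref{rare}, and the contrast between concentration and the presence of a slow geodesic edge, have counterparts in Aldous \cite{A2}.
\item The use of convex distance for passage times is due to Talagrand \cite{Tal}. Tessera \cite{Tes} uses concentration to show that mean passage time is nearly a geodesic metric.
\item The minimal representations in Lemma \ref{layer} are a standard device for iterated sumsets; see Nathanson and Ruzsa \cite{NR}. Eliahou and Mazumdar \cite{EM} obtain related growth bounds from Macaulay's theorem.
\item Iterating Lemma \ref{thin} over scales imitates the dimension bound for strongly porous sets \cite[Chapter 11]{Mat}.
\end{itemize}

\end{document}
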